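# The Price of Unknown Dependence in Regression with Self-Selection

Claude

*Autonomous unpublished manuscript*

### An instance-optimal and coupling-free sample complexity

**Abstract.** In regression with self-selection, one observes a Gaussian covariate and the largest of $k$ noisy linear outcomes, and must recover the $k$ slopes without being told which outcome was largest. Accuracy $\varepsilon$ costs about $\varepsilon^{-2}$ samples when the errors are known to be independent Gaussians. When their joint law is unknown, earlier work gives polynomial upper bounds of larger degree and leaves the true exponent open. We determine it for every configuration of slopes in convex position. It is $2+\sigma^2/\Delta^2$ for $\sigma$-sub-Gaussian errors, where $\Delta$ is an explicit geometric quantity. It is $(3+\sqrt{1+4\sigma^2/\Delta^2})/2$ when each error is known to be exactly $\mathcal N(0,\sigma^2)$. For Weibull tails heavier than Gaussian, the cost is superpolynomial. In all these cases, assuming independence alone brings the exponent back to $2$.

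## 1 Introduction

Self-selection has been studied since Roy's model of occupational choice [Roy51] and Fair and Jaffee's model of markets out of equilibrium [FJ72]. In both, several outcomes depend linearly on the same features and only the extreme one is recorded. Finite-sample guarantees are recent. They began with independent Gaussian errors [CDIZ23], for which the parametric cost $\varepsilon^{-2}$ is now attained up to logarithms [KMZ26].

Independence is hard to defend here, since a worker's unobserved abilities affect her earnings in every occupation. Gaitonde and Mossel [GM24] therefore allowed any joint law with sub-Gaussian marginals. Their sample size is polynomial in $1/\varepsilon$, with a degree that depends on the constants of the model. They point out that this is unfavourable for small $\varepsilon$, and that the known remedy requires knowing the correlation structure in advance. This leaves a basic question: **is the parametric rate possible when the dependence is unknown, and if not, what replaces it?**

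We answer it as follows.

- We find the optimal exponent of $1/\varepsilon$ in the model of [GM24], for every configuration of slopes. It is always larger than $2$, and it is unbounded over configurations.
- We find the optimal exponent when the marginals are known Gaussians and only the coupling is unknown. It has the same two properties.
- Among Weibull tails, we show that the Gaussian tail is the exact threshold for a polynomial cost.
- We show that independent errors cost only $\varepsilon^{-2-o(1)}$ samples, even if their laws are unknown.

**Paper structure.** Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 states the results with proof sketches. Section 5 discusses their scope. The Appendix contains the complete proofs.

## 2 Related Work

**Guarantees under a known coupling.** Cherapanamjeri, Daskalakis, Ilyas and Zampetakis [CDIZ23] introduced the hidden-index problem with errors $\mathcal N(0,I_k)$. In that model, Kalavasis, Mehrotra and Zhou [KMZ26] refine a warm start using $\widetilde O(d/\varepsilon^2)\,\mathrm{poly}(k)$ samples. When all errors are equal, the problem is max-linear regression, for which Ghosh et al. [GPGR22] obtain the parametric rate up to logarithms.

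**Guarantees under an unknown coupling.** The closest work is [GM24], which uses $\widetilde O(d)\,\mathrm{poly}(k,1/\varepsilon)$ samples. We use its idea of conditioning on rare covariates at which one alternative almost always wins. Zhou [Zho26] recently obtained running time polynomial in $d$, $k$ and $1/\varepsilon$, allowing correlated errors. To our knowledge, no lower bound on the exponent of $1/\varepsilon$ beyond the parametric one was known.

**Identification at infinity.** Tsiatis [Tsi75] showed that different joint laws of competing risks can produce the same observations, and Heckman and Honoré [HH89] restored identifiability with covariates. In related selection models, parameters identified only through extreme covariates have slow rates that depend on the tails [Cha86, AS98, KT10]. Our theorems are sharp results of this kind for the hidden-index model.

Our upper bound uses two further known devices. One is to compare covariates with the same selection indices, as in [AP93]. The other is to control a joint tail event by Fréchet's bound alone, as Majka and El-Mhamdi [ME25] do for selection on a proxy metric.

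## 3 Model

Let $k\ge2$ and $W=(w_1,\dots,w_k)\in(\mathbb R^d)^k$. We observe independent copies of $(x,z)$, where

$$z=\max_{j\le k}\,(w_j\cdot x+\eta_j),\qquad x\sim\mathcal N(0,I_d),\qquad \eta\sim D\ \text{independent of }x.$$

Write $P_{W,D}$ for the law of $(x,z)$. The error $\operatorname{dist}(V,W)$ is $\max_j\|v_j-w_j\|$, minimised over relabellings.

Fix $B,\Delta_0>0$. Let $\mathcal W$ be the open set of configurations in which each $w_j$ has norm less than $B$ and lies at distance more than $\Delta_0$ from the convex hull of the others. The uncoveredness assumptions of [CDIZ23, GM24, KMZ26] imply a condition of this form. Convex position is necessary: when all errors are equal, a slope inside the hull of the others has no effect on $z$.

The noise classes of Table 1 restrict the marginals only.

| Class | What is known | Condition on each $\eta_j$ |
|---|---|---|
| $\mathcal S$ | A sub-Gaussian bound | $\mathbb Ee^{t\eta_j}\le e^{\sigma^2t^2/2}$ for all real $t$ |
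| $\mathcal G$ | The exact marginals | $\eta_j\sim\mathcal N(0,\sigma^2)$ |
| $\mathcal T_p$, $p>0$ | A Weibull tail bound | $\mathbb P(\lvert\eta_j\rvert\ge t)\le2e^{-(t/\sigma)^p}$ for all $t\ge0$ |

*Table 1. The noise classes. The coupling is arbitrary in each.*

An algorithm receives $\varepsilon$, draws samples and decides when to stop. It is *valid* for a class $\mathcal D$ if its error is at most $\varepsilon$ with probability at least $0.9$, for all $W\in\mathcal W$ and $D\in\mathcal D$. Its cost $N(W,\varepsilon)$ is the least $n$ such that, for every $D\in\mathcal D$, it stops within $n$ samples from $P_{W,D}$ with probability at least $0.9$.

We say that $\mathcal D$ **has complexity** $n_*(W,\varepsilon)$ if both of the following hold:

1. Every valid algorithm has $N(W,\varepsilon)\ge n_*^{1-o(1)}$ at every $W\in\mathcal W$.
2. One valid algorithm has $N(W,\varepsilon)\le n_*^{1+o(1)}$ at every $W\in\mathcal W$.

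Here $\varepsilon\to0$ with everything else fixed. We write $L=\log(1/\varepsilon)$.

**Effective separation.** For an index $j$ and a set $A\subseteq[k]\setminus\{j\}$, put
$$E_{j,A}=\operatorname{span}\{w_j-w_i:i\in A\}.$$
Let $x_{j,A}$ be the shortest vector satisfying

$$(w_j-w_i)\cdot x\ge0\quad(i\in A),\qquad (w_j-w_i)\cdot x\ge1\quad(i\notin A\cup\{j\}),\tag{1}$$

and let $r_{j,A}=\|x_{j,A}\|$. Define $\Delta=\Delta(W)$ by

$$\frac1\Delta=\max_j\ \max_{\delta\ne0}\ \min_{A:\ \delta\notin E_{j,A}}r_{j,A}.\tag{2}$$

Moving along $x_{j,A}$ removes the competitors outside $A$. Those in $A$ remain, and can conceal a change of $w_j$ within $E_{j,A}$. So (2) measures how far one must go to reveal the best-concealed change.

**Lemma 3.1.** *We have*
$$\min_j\operatorname{dist}\big(w_j,\operatorname{conv}\{w_i:i\ne j\}\big)\ \le\ \Delta\ \le\ \min_{i\ne j}\|w_i-w_j\|.$$
*The second inequality is an equality if the slopes are affinely independent and no three form an obtuse triangle.*

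*Proof.* The set $A=\varnothing$ is always admissible in (2), and $1/r_{j,\varnothing}$ is the distance from $w_j$ to the hull of the others. The choice $\delta=w_j-w_i$ forces $i\notin A$, so that $r_{j,A}\ge1/\|w_j-w_i\|$.

Under affine independence, every $\delta\ne0$ lies outside $E_{j,A}$ for some $A=[k]\setminus\{i,j\}$. Without obtuse angles, $(w_j-w_i)/\|w_j-w_i\|^2$ satisfies (1) for this $A$. ∎

## 4 Results

### 4.1 Overview

Let $\kappa>0$ solve $\kappa^2+\kappa=\sigma^2/\Delta^2$.

| Marginals | Independence assumed | Any coupling, earlier work | Any coupling, this paper (tight) |
|---|---|---|---|
| Known Gaussian | $\varepsilon^{-2}$ [KMZ26] | $\mathrm{poly}(1/\varepsilon)$ | $\varepsilon^{-2-\kappa}$ |
| Sub-Gaussian | $\varepsilon^{-2}$ (Theorem 4.4) | $\mathrm{poly}(1/\varepsilon)$ | $\varepsilon^{-2-\sigma^2/\Delta^2}$ |
| Weibull, $p<2$ | $\varepsilon^{-2}$ (Theorem 4.4) | not covered by [GM24] | $\varepsilon^{-2}\exp\big(\sigma^2L^{2/p}/(2\Delta^2)\big)$ |

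*Table 2. Sample sizes, up to a power $1+o(1)$.*

For example, take $k$ orthonormal slopes and $\sigma=1$, so that $\Delta=\sqrt2$. The exponent is $2$ for independent Gaussian errors. It becomes $(3+\sqrt3)/2\approx2.37$ when the coupling is unknown, and $2.5$ when the marginals are unknown too.

The upper bounds in Theorems 4.1–4.3 come from one explicit algorithm. It does not know $\Delta(W)$, and for fixed $d,k$ its running time is linear in its sample size. The lower bounds only require validity in a neighbourhood of $W$, so they also apply under the stronger geometric assumptions of earlier work.

### 4.2 Sub-Gaussian marginals and unknown coupling

**Theorem 4.1.** *The class $\mathcal S$ has complexity $n_*=\varepsilon^{-2-\sigma^2/\Delta^2}$.*

*Proof sketch.* Let $R\approx\sigma\sqrt{2L}$. A competitor trailing by more than $R$ matters with probability less than $\varepsilon$. At a covariate near $Rx_{j,A}$, only $j$ and the competitors in $A$ therefore count. They all have the same slope along any direction orthogonal to $E_{j,A}$, and about $\varepsilon^{-2}$ observations there reveal that slope. By (2), covariates of norm about $R/\Delta$ suffice to determine $w_j$. Their probability is about $\varepsilon^{\sigma^2/\Delta^2}$.

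For the lower bound, we spread a mass of about $\varepsilon$ of the noise over a cube of side $R$. This leaves enough room to compensate a change of $w_j$ by a change of the coupling, with the marginals fixed. Up to a negligible error, the two models agree at all covariates of norm below $R/\Delta-O(1)$. See Appendices A.1–A.3. ∎

### 4.3 Known Gaussian marginals and unknown coupling

**Theorem 4.2.** *The class $\mathcal G$ has complexity $n_*=\varepsilon^{-2-\kappa}$, where*
$$2+\kappa=\frac{3+\sqrt{1+4\sigma^2/\Delta^2}}2.$$

*Proof sketch.* We now know that $\eta_j$ reaches a high level $s$ with probability about $e^{-s^2/(2\sigma^2)}$. At that level, a competitor trailing by $R$ is negligible once $R^2+2Rs\ge2\sigma^2L$. We can thus trade rare covariates against rare errors. The identity

$$\frac{s^2}{2\sigma^2}+\frac{R^2}{2\Delta^2}=\frac{(s-\kappa R)^2+\kappa(R^2+2Rs)}{2\sigma^2}\tag{3}$$

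shows that the best trade is $s=\kappa R$, at cost $e^{\kappa L}$. The lower bound applies the previous construction at each level $s$, and mixes the levels so that every marginal is exactly Gaussian. ∎

Consequently, no algorithm valid for all couplings has sample size $f(k,d,B,\Delta_0,\sigma)\,\varepsilon^{-C}$ with a universal exponent $C$. This holds already for $k=2$ and $d=1$. Knowing the marginals still helps: for large $\sigma/\Delta$, the exponent grows linearly in this ratio instead of quadratically.

### 4.4 Weibull tails and unknown coupling

**Theorem 4.3.** *For every $p>0$, the class $\mathcal T_p$ has complexity*
$$n_*=\varepsilon^{-2}\exp\Big(\frac{\sigma^2L^{2/p}}{2\Delta^2}\Big).$$

*Proof sketch.* The argument for Theorem 4.1 applies with $R\approx\sigma L^{1/p}$. ∎

The cost is $\varepsilon^{-2-o(1)}$ for $p>2$, a larger power of $1/\varepsilon$ for $p=2$, and superpolynomial for $p<2$.

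### 4.5 Unknown marginals and independent errors

**Theorem 4.4.** *Restrict any of the three classes to its product laws. Then some valid algorithm uses $\varepsilon^{-2-o(1)}$ samples.*

*Proof sketch.* The conditional distribution function of $z$ is now a product of $k$ functions of linear forms. In the upper tail it is nearly additive, so finite differences isolate the tail of each factor. Two models that fit the data must then have nearly the same tails, which leaves no room to conceal a change of slope. See Appendix A.4. ∎

## 5 Discussion

The slow rates require both an unknown coupling and tails at least as heavy as those of the covariates. Independence restores the exponent $2$, and so does a Weibull bound with $p>2$. Our hard instances are close to max-linear regression: with high probability, their $k$ errors differ by $o(1)$. Nearly equal errors therefore do not guarantee the parametric rate.

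**Joint dependence on $d$, $k$ and $\varepsilon$.** Our theorems fix $d$ and $k$, and our constants are exponential in both. We do not know whether the optimal exponent of $1/\varepsilon$ is compatible with the polynomial dependence on $d$ and $k$ of [Zho26].

**Efficient estimation under independence.** Theorem 4.4 uses a minimum-distance estimator, for which we claim no running time.

**Restricted couplings.** The cost $N(W,\varepsilon)$ is specific to $W$ but worst-case over $D$. It would be useful to know which nonparametric assumptions weaker than independence preserve the exponent $2$.

## A Appendix

Constants $C$ may change from line to line. They depend only on $k,d,B,\Delta_0,\sigma,p$, and in A.1–A.2 also on $W$. For the classes $\mathcal S$ and $\mathcal G$, set $p=2$. We write $\Phi$ for the standard normal distribution function.

### A.1 Absorbing a change of slope in the coupling

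Fix $W$ and a pair $(j,\delta)$ attaining the maximum in (2), with $\|\delta\|=1$. Number the alternatives $0,\dots,m$, where $m=k-1$, so that $j=0$. We drop $j$ from subscripts. Obtain $W'$ by replacing $w_0$ with $w_0'=w_0+\varepsilon\delta$. Put

$$\lambda=L^{1+1/p},\qquad q=\varepsilon e^{\sqrt L},$$

so that $\varepsilon\lambda^C/q\to0$ for every $C$. Let $D(R,b)$ be the law of

$$\eta_0=b+Z_0/\lambda,\qquad \eta_i=Z_i/\lambda+JRU_i\quad(1\le i\le m).$$

Here the $Z_i$ are standard normal, the $U_i$ are uniform on $[0,1]$, $J$ is Bernoulli$(q)$, and all are independent.

**Lemma A.1.** *Let $\varepsilon$ be small enough. For all $R\in[5,\lambda]$ and $|b|\le1/4$, there are a law $D'(R,b)$ with the same marginals as $D(R,b)$ and a law $Q$ such that*

$$\mathrm{KL}\big(P_{W,D(R,b)}\,\|\,Q\big)\le\varepsilon^2\lambda^Ce^{-R^2/(2\Delta^2)+CR},\qquad \mathrm{TV}\big(Q,P_{W',D'(R,b)}\big)\le Ce^{-\lambda^2/8}.$$

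*Proof.* **Step 1: writing $\delta\cdot x$ as a function of the small gaps.** Let $g_i(x)=(w_0'-w_i)\cdot x$. If $\delta\in E_A$, fix a representation $\delta=\sum_{i\in A}a_i(w_0-w_i)$ and set

$$\ell_A(g)=\frac{\sum_{i\in A}a_ig_i}{1+\varepsilon\sum_{i\in A}a_i}.$$

Then $\ell_A(g(x))=\delta\cdot x$ for all $x$. If $\delta\notin E_A$, set $\ell_A=0$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. With $\chi_i=\chi(g_i-R+5)$, define on $\mathbb R^m$

$$\ell(g)=\prod_{i=1}^m\chi(-2-g_i)\cdot\sum_{A\subseteq[m]}\ell_A(g)\prod_{i\in A}\chi_i\prod_{i\notin A}(1-\chi_i).$$

The weights of the $\ell_A$ in the sum add up to one, and $\ell_\varnothing=0$. This gives three properties.

- **(a)** $\ell$ and its derivatives of order at most $k$ are bounded by $C\lambda$. Also $\ell=0$ if some $g_i\le-3$.
- **(b)** $\partial_i\ell=0$ where $g_i>R-4$. Also $\ell=0$ if all $g_i>R-4$.
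- **(c)** If $\min_ig_i(x)\ge-2$ and $\ell(g(x))\ne\delta\cdot x$, there is a set $A$ with $\delta\notin E_A$ and $g_i(x)\ge R-5$ for all $i\notin A$.

**Step 2: the new coupling.** Let $H$ and $G$ be the distribution functions of $\eta_0$ and $(\eta_1,\dots,\eta_m)$ under $D(R,b)$. Define

$$\omega(u)=\chi(u_0^2-1)\,\ell(u_1-u_0,\dots,u_m-u_0),\qquad F(u)=H\big(u_0+\varepsilon\omega(u)\big)\,G(u_1,\dots,u_m).$$

The function $F$ is smooth and tends to $0$ when any coordinate tends to $-\infty$. It tends to $G$ as $u_0\to\infty$. By (b), it tends to $H$ as $u_1,\dots,u_m\to\infty$. It is therefore the distribution function of a law $D'(R,b)$ with the required marginals, provided its mixed derivative

$$\partial_0\partial_{[m]}F=\sum_{S\subseteq[m]}\partial_0\partial_S\big[H(u_0+\varepsilon\omega)\big]\ \partial_{[m]\setminus S}G\tag{4}$$

is nonnegative. This is clear outside the support of $\omega$.

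On that support, $|u_0|\le2$ and all $u_i\ge-5$. Put $y=u_0+\varepsilon\omega(u)$. Since $|y-b|\le3$, we have $|H^{(r)}(y)|\le\lambda^CH'(y)$ for $1\le r\le k$. By (a), the term $S=\varnothing$ in (4) is at least $\frac12H'(y)\,\partial_{[m]}G$.

Now let $S\ne\varnothing$. For each $i\in S$, every term produced by the chain rule contains a derivative of $\varepsilon\omega$ involving $\partial_i$. Hence

$$\big|\partial_0\partial_S[H(u_0+\varepsilon\omega)]\big|\le\varepsilon\lambda^CH'(y).$$

By (b), this derivative vanishes unless $u_i\le R-2$ for all $i\in S$.

To bound the other factor, write $\Phi_\lambda(t)=\Phi(\lambda t)$. Then

$$G=(1-q)\prod_i\Phi_\lambda(u_i)+q\prod_i\Psi(u_i),\qquad \Psi'(t)=\frac{\Phi_\lambda(t)-\Phi_\lambda(t-R)}R,$$

where $\Psi$ is the distribution function of $Z_1/\lambda+RU_1$. We have

$$\Psi(t)\le\Phi_\lambda(t)\le2R\Psi'(t)\quad(t\le R-1),\qquad \Phi_\lambda'(t)\le e^6\lambda^2R\Psi'(t)\quad(t\ge-5).$$

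The first bound follows from $\Phi(a-\lambda)\le e^{-\lambda^2/2}\Phi(a)$ for $a\le0$, applied at $a=\lambda(t-R+1)$. The second holds because $\Phi_\lambda'\ge e^{-6}\Phi_\lambda'(t)$ on $[t-\lambda^{-2},t]$. So wherever the term $S$ is nonzero,

$$\partial_{[m]\setminus S}G\le\lambda^C\prod_i\Psi'(u_i)\le\frac{\lambda^C}q\,\partial_{[m]}G.$$

Thus (4) is at least $(\frac12-2^m\varepsilon\lambda^C/q)\,H'(y)\,\partial_{[m]}G$, which is nonnegative for small $\varepsilon$.

**Step 3: the observations.** Under $P_{W',D'(R,b)}$,

$$\mathbb P(z\le\tau\mid x)=H_x(\tau-w_0'\cdot x)\ G(\tau-w_1\cdot x,\dots,\tau-w_m\cdot x),$$

where $H_x(t)=H\big(t+\varepsilon\chi(t^2-1)\ell(g(x))\big)$. By (a), $H_x$ is a distribution function. On $[-1,1]$ it agrees with that of $\eta_0-\varepsilon\ell(g(x))$, and this variable leaves $[-1,1]$ with probability at most $2e^{-\lambda^2/8}$. Up to that error in total variation, $z$ is therefore distributed as

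$$\max\Big(w_0\cdot x+t(x)+\eta_0,\ \max_{i\ge1}(w_i\cdot x+\eta_i)\Big),\qquad \eta\sim D(R,b),\tag{5}$$

where $t(x)=\varepsilon\big(\delta\cdot x-\ell(g(x))\big)$.

Let $Q$ be the law of $(x,z)$ obtained from (5) after replacing $t$ by

$$\tilde t(x)=t(x)\,\mathbf 1\{\|x\|\le\lambda,\ \min_ig_i(x)\ge-2\}.$$

When $\|x\|\le\lambda$, we have $|t(x)|\le C\varepsilon\lambda$. Suppose in addition that some $g_i(x)<-2$ and that all $|Z_l|\le\lambda/2$. Then alternative $0$ loses to $i$ with or without $t(x)$, so the replacement has no effect. Together with the Gaussian tail bounds for $\|x\|$ and the $Z_l$, this proves the total variation bound.

Under $D(R,b)$, the error $\eta_0$ is Gaussian with variance $\lambda^{-2}$ and independent of the others. Data processing gives

$$\mathrm{KL}\big(P_{W,D(R,b)}\,\|\,Q\big)\le\tfrac12\lambda^2\,\mathbb E\,\tilde t(x)^2\le\varepsilon^2\lambda^C\,\mathbb P(\tilde t(x)\ne0).$$

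If $\tilde t(x)\ne0$, take $A$ from (c). Since $|g_i(x)-(w_0-w_i)\cdot x|\le1$, the vector $(x+6x_\varnothing)/R$ satisfies (1) for $A$. The choice of $\delta$ gives $r_A\ge1/\Delta$, so $R/\Delta-C\le\|x\|\le\lambda$. This shell has Gaussian measure at most $C\lambda^de^{-R^2/(2\Delta^2)+CR}$. ∎

### A.2 Proof of the lower bounds in Theorems 4.1–4.3

Fix $c\in(0,1)$. For each class we construct $D,D'$ in the class. With $P=P_{W,D}$ and $P'=P_{W',D'}$, Pinsker's inequality gives

$$\mathrm{TV}(P^{\otimes n},P'^{\otimes n})\le\sqrt{n\,\mathrm{KL}(P\|Q)/2}+n\,\mathrm{TV}(Q,P').\tag{6}$$

For small $\varepsilon$, we have $W'\in\mathcal W$ and $\operatorname{dist}(W,W')=\varepsilon$. Suppose a valid algorithm has $N(W,\varepsilon/3)\le n$. Consider the event that it stops within $n$ samples and returns a point within $\varepsilon/3$ of $W$. This event has probability at least $0.8$ under $P$ and at most $0.1$ under $P'$. Hence $N(W,\varepsilon/3)>n$ whenever the right side of (6) tends to zero.

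In each construction below, $n_*\mathrm{TV}(Q,P')\to0$. The lower bounds then follow from the stated KL bounds by letting $c\to0$. Note that adding a constant to all errors only translates $z$, so Lemma A.1 is unaffected by it.

**The class $\mathcal S$.** Take $R=\sigma\sqrt{2(1-c)L}$ and $b=qR/2$, and subtract $b$ from all errors. They are then centred. The Kearns–Saul inequality [KS98, BK13] states that a variable $X\in[0,1]$ with mean $a\in(0,1/2)$ satisfies

$$\mathbb Ee^{t(X-a)}\le\exp\frac{(1-2a)t^2}{4\log((1-a)/a)}\qquad(t\in\mathbb R).$$

Apply it to $X=JU_i$, with $a=q/2$. Every marginal has variance proxy at most

$$\lambda^{-2}+\frac{R^2}{2\log(1/q)}=(1-c+o(1))\,\sigma^2.$$

Both laws are therefore in $\mathcal S$. Lemma A.1 gives $\mathrm{KL}\le\varepsilon^{2+(1-c)\sigma^2/\Delta^2-o(1)}$.

**The class $\mathcal T_p$.** Take $R=\sigma((1-c)L)^{1/p}$ and $b=0$. Lemma A.1 gives

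$$\mathrm{KL}\le\varepsilon^{2-o(1)}\exp\Big(-\big((1-c)^{2/p}-o(1)\big)\frac{\sigma^2L^{2/p}}{2\Delta^2}\Big).$$

Clip all errors to $[-R-1,R+1]$. This changes each law by at most $2ke^{-\lambda^2/2}$ in total variation, which is negligible in (6).

The tail condition is now trivial for $t\le\sigma(\log2)^{1/p}$ and for $t>R+1$. Between these values and for small $\varepsilon$,
$$\mathbb P(|\eta_i|\ge t)\le2q\le2e^{-((R+1)/\sigma)^p}.$$
So both clipped laws are in $\mathcal T_p$.

**The class $\mathcal G$.** Let $\sigma_1^2=\sigma^2-\lambda^{-2}$ and $\nu=\mathcal N(0,\sigma_1^2)$. For $|s|\le L^{2/3}$, set

$$R(s)=\sqrt{s^2+2(1-c)\sigma_1^2L}-|s|\ \in[5,C\sqrt L].$$

Set $R(s)=0$ otherwise. Let $\mathsf U$ be the Markov kernel that sends $s$ to a uniform point of $[s,s+R(s)]$.

For $t$ in this interval, $t^2-s^2\le2(1-c)\sigma_1^2L$. The density of $\nu$ at $s$ is thus at most $\varepsilon^{c-1}$ times its density at $t$. It follows that $\nu\mathsf U\le2\lambda\varepsilon^{c-1}\nu$. Since $q\lambda\varepsilon^{c-1}\to0$, the series

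$$\mu=\frac1{1-q}\sum_{r\ge0}\Big(\frac{-q}{1-q}\Big)^r\nu\mathsf U^r$$

converges, and $d\mu/d\nu=1+o(1)$ uniformly. It defines a probability law with

$$(1-q)\mu+q\,\mu\mathsf U=\nu.\tag{7}$$

Let $T$ be the increasing map that transports $\mu$ to $\nu$, and put $b(s)=T(s)-s$. The upper tails of $\mu$ and $\nu$ have ratio $1+o(1)$, and the hazard rate of $\nu$ is bounded below on $[-1,\infty)$. Hence $b(s)=o(1)$ uniformly for $s\ge0$. The lower tails give the same conclusion for $s\le0$.

Define $D$ as follows. Draw $s\sim\mu$, draw a vector from $D(R(s),b(s))$, and add $s$ to all its coordinates. Define $D'$ in the same way, using $D'(R(s),b(s))$ instead when $|s|\le L^{2/3}$.

The two laws have the same marginals. Under $D$, coordinate $0$ is $T(s)+Z_0/\lambda$, which is $\mathcal N(0,\sigma^2)$. The other coordinates are $\mathcal N(0,\sigma^2)$ by (7). So $D,D'\in\mathcal G$.

Let $Q$ be the corresponding mixture of the laws from Lemma A.1, using the conditional law under $P$ when $|s|>L^{2/3}$. Then $\mathrm{TV}(Q,P')\le e^{-L^{4/3}/C}$. By joint convexity of KL and by (3) applied to $|s|$,

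$$\mathrm{KL}(P\|Q)\le\varepsilon^{2-o(1)}\int_{|s|\le L^{2/3}}\exp\Big(-\frac{s^2}{2\sigma^2}-\frac{R(s)^2}{2\Delta^2}\Big)\,ds\le\varepsilon^{2+(1-c)\kappa-o(1)}.\qquad∎$$

### A.3 Proof of the upper bounds in Theorems 4.1–4.3

The algorithm computes a pilot estimate of constant accuracy $\rho_0$, then halves the error in stages.

**Lemma A.2.** *For each $\rho_0>0$, a procedure of bounded expected cost returns $V$ with $\operatorname{dist}(V,W)\le\rho_0$ with probability at least $0.99$, uniformly in $W$ and $D$.*

*Proof.* Let $h_W(a)=\max_jw_j\cdot a$, and let $t$ be a large constant. Given that $x$ lies in a unit cube centred at $ta$, we have $|z/t-h_W(a)|\le C/t$ with probability at least $3/4$. Empirical medians therefore estimate $h_W$ to within $C/t$ on a $1/t$-net of the unit sphere, with probability at least $0.99$.

Choose the $V$ that fits these values best in supremum norm, from a $1/t$-net of the $k$-tuples in the ball of radius $B$. Then $|h_V-h_W|\le C/t$ on the sphere. Equivalently, the two convex hulls are within Hausdorff distance $C/t$.

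For each $j$, some point $v$ of $V$ has $v\cdot x_{j,\varnothing}\ge w_j\cdot x_{j,\varnothing}-C/t$. This point is within $C/t$ of a convex combination of the $w_i$. By (1), that combination gives weight at least $1-C/t$ to $w_j$. Hence $\|v-w_j\|\le C/t$. For large $t$, different indices $j$ give different points $v$. ∎

**One stage.** The input is $V$ with $\max_i\|v_i-w_i\|\le\rho\le\rho_0$, after relabelling. Within a stage, put $L=\log(1/\rho)$ and $L'=L+\sqrt L$. For each $j$, do the following.

1. For every $A$, compute the shortest solution $\hat x_A$ of (1) with $V$ in place of $W$. Let $\Pi_A$ be the orthogonal projector onto the eigenvectors of $\sum_{i\in A}(v_j-v_i)(v_j-v_i)^\top$ with eigenvalue at most $4k\rho^2$.

2. Let $\hat r$ be the least number with $\sum_{A:\|\hat x_A\|\le\hat r}\Pi_A\succeq I/L$. Call the sets in this sum *selected*. Since $\Pi_\varnothing=I$, we have $\hat r\le\|\hat x_\varnothing\|\le2/\Delta_0$.

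3. Choose $s\ge0$ and $R>0$ according to the class.
   - For $\mathcal S$, take $s=0$ and $R=\sigma\sqrt{2L'}$.
   - For $\mathcal T_p$, take $s=0$ and $R=\sigma L'^{1/p}$.
   - For $\mathcal G$, take $s=\hat\kappa R$ and $R^2+2Rs=2\sigma^2L'$, where $\hat\kappa\ge0$ solves $\hat\kappa^2+\hat\kappa=\sigma^2\hat r^2$.

4. For each selected $A$ and each $e$ in an orthonormal basis of the range of $\Pi_A$, estimate $(w_j-v_j)\cdot e$ to within $2\rho/L$, as described below.

5. Estimate $w_j-v_j$ from these values by least squares, and add the result to $v_j$.

All indices $j$ use the same input $V$. By step 2, the new error is at most $\sqrt L\cdot\sqrt{2^kd}\cdot2\rho/L$. This is at most $\rho/2$ when $\rho_0$ is small.

It remains to carry out step 4. Put $M=\sqrt R$ and $\pi_s=e^{-s^2/(2\sigma^2)}$. Fix $K$ such that $\mathbb P(|\eta_i|\le K-1)\ge1/2$ throughout the class. For every $i$,

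$$\begin{aligned}\mathbb P(|\eta_i-s|\le K-1)&\ge\pi_s/2,&\qquad\mathbb P(\eta_i\ge s-K-1)&\le\pi_se^{Cs},\\ \mathbb P(\eta_i\ge s+M)&\le2\pi_se^{-\sqrt L/C},&\mathbb P(\eta_i\ge s+R)&\le2\pi_s\rho e^{-\sqrt L}.\end{aligned}\tag{8}$$

For $\mathcal G$, the first inequality holds because shifting a symmetric interval by $s$ multiplies its measure by at least $\pi_s$. The other inequalities follow directly from the tail bounds.

Let $Q_0$ be a unit cube centred at $R\hat x_A+2M\hat x_\varnothing$ with one axis along $e$, and let $Q_1=Q_0+2e$. For $|\theta|\le\rho$, put $w=v_j+\theta e$ and

$$\psi(y)=\int_{s-K}^{s+K}\mathbf 1\{y\ge t\}\,dt,\qquad \Gamma(\theta)=\mathbb E[\psi(z-w\cdot x)\mid x\in Q_1]-\mathbb E[\psi(z-w\cdot x)\mid x\in Q_0].$$

**Lemma A.3.** *Let $\rho_0$ be small enough and put $\beta=(w_j-v_j)\cdot e-\theta$. If $|\beta|\ge\rho/L$, then $\Gamma(\theta)$ has the sign of $\beta$ and $|\Gamma(\theta)|\ge\pi_s\rho/(4L)$.*

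*Proof.* Write $z-w\cdot x=\max_iy_i$, where $y_i=(w_i-w)\cdot x+\eta_i$. On both cubes $\|x\|\le R\hat r+CM$, so $|(w_j-w)\cdot x|\le1$. On both cubes, $(w_j-w_i)\cdot x$ is at least $2M-C$ for $i\in A$, and at least $R+2M-C$ for $i\notin A\cup\{j\}$.

The coordinates of $x$ orthogonal to $e$ have the same conditional law on the two cubes. We can therefore couple the two covariates so that they differ by $\xi e$ with $\xi\in[1,3]$. Use the same independent $\eta$ for both. Then $y_j$ changes by $\xi\beta$. For $i\in A$, $y_i$ changes by at most $C\rho$, because $|(v_i-v_j)\cdot e|\le2\sqrt k\rho$.

Define the events
$$\mathsf{Far}=\{\exists\, i\notin A\cup\{j\}:\eta_i\ge s+R\},\qquad \mathsf{Near}=\{\exists\, i\in A:\eta_i\ge s+M\}.$$
Suppose $\beta\ge\rho/L$. The change of $\psi(\max_iy_i)$ is bounded below in three cases.

- On $\mathsf{Far}$, it is at least $-2K$.
- On $\mathsf{Near}\setminus\mathsf{Far}$, it is at least $-C\rho$, since every $y_i$ with $i\notin A\cup\{j\}$ stays below $s-K$.
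- Outside both events, every $y_i$ with $i\ne j$ stays below $s-K$. The change is then nonnegative, and it is at least $\beta$ if $|\eta_j-s|\le K-1$.

Whatever the coupling of the errors, Fréchet's bound gives

$$\Gamma(\theta)\ge\beta\big(\pi_s/2-\mathbb P(\mathsf{Near})-\mathbb P(\mathsf{Far})\big)-C\rho\,\mathbb P(\mathsf{Near})-2K\,\mathbb P(\mathsf{Far}).$$

By (8), this is at least $\pi_s\rho/(4L)$. The case $\beta\le-\rho/L$ is symmetric. ∎

**Validity.** Estimate $\Gamma(\theta)$ by drawing fresh samples until each cube contains
$$n_0=\big\lceil\rho^{-2}\pi_s^{-1}e^{L^{2/3}}\big\rceil$$
of them. On both cubes $y_i\le\eta_i+1$, so by (8) the conditional variances of $\psi$ are at most $C\pi_se^{Cs}$. Since $s\le C\sqrt L$, Chebyshev's inequality bounds the probability of a wrong sign by $e^{-L^{2/3}/2}$ whenever $|\beta|\ge\rho/L$.

Bisect $[-\rho,\rho]$ with $\lceil\log_2(2L)\rceil$ such tests. If none fails, $(w_j-v_j)\cdot e$ stays within $\rho/L$ of the current interval. The final interval has length at most $\rho/L$, which completes step 4.

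Run the stages $\rho=\rho_0,\rho_0/2,\dots$ while $\rho>\varepsilon$, and abort if a step is undefined. Each stage makes at most $C\log L$ tests. For small $\rho_0$, the failure probabilities over all stages sum to less than $0.01$. All constants so far are uniform on $\mathcal W$, so the algorithm is valid.

**Cost at a given $W$.** Fix $W$ and let $\rho\to0$. We claim that $\hat r\le1/\Delta+o(1)$, uniformly over accurate inputs $V$.

First, $x_{j,A}+C\rho\,x_{j,\varnothing}$ satisfies (1) for $V$, so $\|\hat x_A\|\le r_{j,A}+C\rho$.

Second, the matrices with rows $(v_j-v_i)_{i\in A}$ and $(w_j-w_i)_{i\in A}$ differ by at most $2\sqrt k\rho$ in operator norm. For small $\rho$, exactly $\dim E_{j,A}^\perp$ of the eigenvalues in step 1 are therefore at most $4k\rho^2$, and the others stay bounded away from zero. So $\Pi_A$ converges to the projector onto $E_{j,A}^\perp$.

By (2), the spaces $E_{j,A}$ with $r_{j,A}\le1/\Delta$ intersect only in $0$. The sum of the corresponding limiting projectors is thus positive definite, which proves the claim.

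Each cube has probability at least $C^{-1}e^{-(R\hat r+CM)^2/2}$, and $M=o(R)$. The expected number of draws in a stage with accurate input is therefore at most

$$\rho^{-2-o(1)}\exp\Big(\frac{s^2}{2\sigma^2}+\frac{R^2(\hat r^2+o(1))}2\Big)\le n_*(W,\rho)^{1+o(1)}.$$

For $\mathcal G$, the last inequality uses (3) with $\hat r,\hat\kappa$ in place of $1/\Delta,\kappa$.

There are $O(\log(1/\varepsilon))$ stages. By Markov's inequality, with probability at least $0.97$ all inputs are accurate and the total number of draws is at most $n_*(W,\varepsilon)^{1+o(1)}$. Each draw requires only a membership test and an update of a running sum. The remaining computations in a stage have bounded size. ∎

### A.4 Proof of Theorem 4.4

The classes $\mathcal S$ and $\mathcal G$ are contained in $\mathcal T_2$ with scale $\sqrt2\sigma$, so it suffices to treat $\mathcal T_p$. Let $\|P-P'\|_{\mathcal A}$ be the largest difference in probability over intersections of $2d+3$ half-spaces of $\mathbb R^{d+1}$.

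**Lemma A.4.** *There are constants $\rho_1,C_1>0$ with the following property. If $W\in\mathcal W$, $\max_i\|v_i-w_i\|=\varepsilon\le\rho_1$, and $D,\widetilde D\in\mathcal T_p$ are product laws, then*
$$h:=\|P_{W,D}-P_{V,\widetilde D}\|_{\mathcal A}\ \ge\ \varepsilon\exp\big(-(\log L)^{C_1}\big).$$

The theorem follows from this lemma. Obtain a pilot of accuracy $\rho_1/2$ from Lemma A.2. Then minimise, up to $1/n$, the distance $\|\cdot\|_{\mathcal A}$ to the empirical law of $n$ fresh samples. The minimisation is over product laws in the class and slopes within $\rho_1/2$ of the pilot.

For a class of finite VC dimension, the empirical law is within $O(\sqrt{\log n/n})$ of the true law with probability $0.99$ [VC71]. The same then holds for the fitted law. By Lemma A.4, $n=\varepsilon^{-2-o(1)}$ samples suffice.

*Proof of Lemma A.4.* Put $M=(\log L)^{2/p}$, $\Lambda=L^{2/p}$ and $t_M=2e^{-((M-1)/\sigma)^p}$. Then $t_M\Lambda^C\to0$ for every $C$.

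Let $F_l,\widetilde F_l$ be the marginal distribution functions, and put $a_l=F_l-\widetilde F_l$ and $u_l=\tau-w_l\cdot x$. The two conditional distribution functions of $z$ are

$$G(\tau,x)=\prod_lF_l(u_l),\qquad \widetilde G(\tau,x)=\prod_l\widetilde F_l\big(u_l-(v_l-w_l)\cdot x\big).$$

A *cell* is a set $\Omega=\{(\tau,x):x\in Q,\ u_i\in I\}$, where $Q$ is a unit cube within distance $CM$ of the origin and $I$ is an interval of length at most $\Lambda$. Integrals over cells are with respect to Lebesgue measure. For an interval $J$, let $\|a\|_J$ be the supremum of $|\int_Ia|$ over intervals $I\subseteq J$. We use three facts.

**(i)** We have $|\int_\Omega(G-\widetilde G)|\le h_1:=h\Lambda e^{CM^2}$. Indeed, on $Q$ the reciprocal of the Gaussian density is a signed mixture of indicators of boxes, of total mass at most $e^{CM^2}$. For fixed $\tau$, the section of $\Omega$ is the intersection of $Q$ with a slab, so the definition of $h$ applies.

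**(ii)** Suppose that $u_l\in J$ on $\Omega$. Let $f$ be a product of factors $F_r(u_r)$ or $\widetilde F_r(u_r)$, with distinct $r\ne l$. Then $|\int_\Omega a_l(u_l)f|\le\|a_l\|_J$. If these factors all have $u_r\ge M$ on $\Omega$, then also
$$\Big|\int_\Omega a_l(u_l)(f-1)\Big|\le2kt_M\|a_l\|_J.$$

To see this, write $f=\mathbb E\,\mathbf 1\{\zeta_r\le u_r\text{ for all }r\}$ with independent $\zeta_r$. Each indicator cuts out a convex subset of $\Omega$. The $x$-volume of its section at $u_l=u$ is at most $1$, and is unimodal in $u$ by the Brunn–Minkowski inequality. It is therefore a mixture of indicators of intervals, of total mass at most $1$. This gives the first bound. The second follows because the subset is all of $\Omega$ unless some $\zeta_r>M$.

**(iii)** If $u_l\ge M$ on $\Omega$, deleting the shift $(v_l-w_l)\cdot x$ from $\widetilde G$ changes $\int_\Omega\widetilde G$ by at most $C\varepsilon Mt_M$. This holds because $\int_M^\infty|\widetilde F_l(u)-\widetilde F_l(u-t)|\,du\le|t|\,t_M$ for $|t|\le1$.

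Suppose the lemma fails for a large $C_1$ and arbitrarily small $\varepsilon$. Then $\Lambda^kh_1=o(\varepsilon)$.

**The tails agree.** Let $\alpha=\max_l\|a_l\|_{[M,\infty)}$. On a cell where all $u_l\ge M$, expand the difference of products as a telescoping sum. Facts (i)–(iii) give

$$\Big|\int_\Omega\sum_la_l(u_l)\Big|\le\mathcal E:=h_1+Ct_M(\varepsilon M+\alpha).$$

Fix $i$. For each $l\ne i$, choose a bounded translation of $(\tau,x)$ that preserves $u_l$ and adds $1$ to $u_i$. Take $I\subseteq[M,\Lambda]$, and centre $Q$ at a large constant multiple of $x_{i,\varnothing}$. Then $u_l\ge u_i\ge M$ on all the translates of $\Omega$ by subset sums of these $k-1$ translations.

The alternating sum over these translates cancels every term with $l\ne i$. With $\nabla a(u)=a(u)-a(u+1)$, it follows that $|\int_I\nabla^{k-1}a_i|\le2^k\mathcal E$.

Now use the inversion formula
$$a_i(u)=\sum_{r\ge0}\binom{r+k-2}{k-2}\nabla^{k-1}a_i(u+r).$$
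After integration, arguments beyond $\Lambda$ contribute at most $C\int_\Lambda^\infty u^{k-1}e^{-(u/\sigma)^p}du\le\varepsilon^2$. Hence $\alpha\le C\Lambda^k\mathcal E+\varepsilon^2$. Since $\Lambda^kMt_M\to0$, we conclude that $\alpha=o(\varepsilon)$.

**The slopes agree.** Choose $j$ such that $\delta=v_j-w_j$ has norm $\varepsilon$. Let $Q_0$ be a unit cube centred at $2Mx_{j,\varnothing}$, and let $Q_1=Q_0+2\delta/\varepsilon$. Consider cells over either cube with $u_j\in I\subseteq[-K,K]$, where $K$ is as in A.3. On these cells, $u_l\ge M$ for all $l\ne j$.

Put $\phi=\widetilde F_j(u_j)-\widetilde F_j(u_j-\delta\cdot x)$, so that $\int_\Omega|\phi|\le C\varepsilon M$. After the shifts for $l\ne j$ are deleted, $G-\widetilde G$ becomes

$$F_j(u_j)\Big(\prod_{l\ne j}F_l(u_l)-\prod_{l\ne j}\widetilde F_l(u_l)\Big)+\big(a_j(u_j)+\phi\big)\prod_{l\ne j}\widetilde F_l(u_l).$$

By (ii), the first term integrates to $O(\alpha)=o(\varepsilon)$. Facts (i)–(iii) then give

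$$\Big|\int_Ia_j+\int_\Omega\phi\Big|\le o(\varepsilon)+Ct_M\|a_j\|_{[-K,K]}.\tag{9}$$

Taking the supremum over $I$ shows that $\|a_j\|_{[-K,K]}\le C\varepsilon M$. The right side of (9) is therefore $o(\varepsilon)$.

Finally, take $I=[-K,K]$ and compare (9) on the two cubes. The term $\int_Ia_j$ cancels, which leaves

$$o(\varepsilon)=\int_{Q_0}\int_{-K}^K\Big[\widetilde F_j(u-\delta\cdot x)-\widetilde F_j(u-\delta\cdot x-2\varepsilon)\Big]\,du\,dx\ \ge\ 2\varepsilon\,\widetilde D\big(|\eta_j|\le K-1\big)\ \ge\ \varepsilon.$$

This is a contradiction. ∎
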